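# A Short Proof that Rollouts Implement α-β and MT-SSS\*

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2015) showed that two policies in a family of rollout algorithms reproduce the two-bound versions of α-β and MT-SSS\*: the same leaves are evaluated in the same order, and the same bounds are left in storage. We give a short proof that needs no program transformation. The α-β case reduces to one identity between pruning windows, which follows by looking at the deepest node where a maximum is attained. The MT-SSS\* case then follows in a few lines. The proof covers arbitrary trees and searches that resume from stored bounds. We also correct the hypothesis on the initial storage. Two three-leaf examples show that the published condition, coherence, is insufficient by itself, and we prove the theorems under the condition that the original argument uses.

## Introduction

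The value of a game tree can be computed by backtracking, as in α-β (Knuth and Moore 1975) and MT-SSS\* (Plaat et al. 1996). It can also be computed by *rollouts*, which walk repeatedly from the root to a leaf and record what they find, as in Monte Carlo Tree Search. Huang (2015) connected the two approaches by exhibiting rollout policies that imitate both backtracking algorithms exactly.

The difficulty in proving this is one of timing. A rollout reports each leaf value to all ancestors at once. Backtracking updates a node only when leaving it, so the bounds stored along the current path may be out of date. Huang's proof, the only one we know, bridges the gap by rewriting one algorithm into the other through five intermediate programs.

Here we compare the two pruning windows directly, at a single instant.

- We show that the window held by α-β is the one that fully updated bounds would give (Lemma 2). Hence α-β and the leftmost rollout policy both always evaluate the leftmost leaf whose window is nonempty. This proves the α-β equivalence (Theorem 2).
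- We deduce the MT-SSS\* equivalence (Theorem 3), without assuming that the players alternate or that the storage starts empty.
- We show that the published phrase "any coherent storage" makes both statements false if read literally (Proposition 1). The original proof also uses the minimax equations between stored bounds at the nodes that rollouts enter. We obtain the full conclusions whenever those equations hold (Corollary 1).

No outside result is used. Theorems 1–3 are numbered as in the extended version of Huang's paper.

## Preliminaries

### Game tree model

A game tree is a finite rooted tree in which each node $s$ has an ordered list $\mathcal C(s)$ of children. A leaf has value $\mathcal V(s)=R(s)$, its reward. An internal node is labeled MAX or MIN, in any pattern, and its value is the maximum or minimum of its children's values. We write $\mathcal P(s)$ for the path from the root to $s$, including both ends.

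A *storage* holds an interval $[v_s^-,v_s^+]$ for each node. It is *valid* if $v_s^-\le\mathcal V(s)\le v_s^+$ for all $s$. As in Huang's model, rewards and bounds are integers. All bounds lie in $[-\infty,+\infty]$, where these two symbols denote integers strictly below and above every reward. The *empty* storage holds $[-\infty,+\infty]$ everywhere.

The algorithms write to the storage through one operation, update($s$). At a leaf it *evaluates* $s$, storing $[R(s),R(s)]$. At an internal node it overwrites the entry of $s$ so that

$$
v_s^\pm=\begin{cases}\max_{c\in\mathcal C(s)}v_c^\pm&\text{if $s$ is MAX,}\\ \min_{c\in\mathcal C(s)}v_c^\pm&\text{if $s$ is MIN.}\end{cases}\tag{1}
$$

Two algorithms are *equivalent* from a given storage if they evaluate the same sequence of leaves and terminate with the same storage. Since the initial storage is an input, we omit the line of Huang's pseudocode that empties it.

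### α-β and MT-SSS\* with two bounds

Algorithm 1 is Huang's "augmented" α-β procedure (Algorithm 5 of that paper). There, each call also returns a pair of bounds. That pair is always the stored entry of its node, so we read it from the storage instead.

**Algorithm 1: α-β with two bounds.**

```
alphabeta2(s, a, b):
1   a ← max(a, v⁻[s]);  b ← min(b, v⁺[s])
2   if a ≥ b then return
3   for each c in C(s), from left to right:
4       alphabeta2(c, a, b)
5       if s is MAX then a ← max(a, v⁻[c]) else b ← min(b, v⁺[c])
6   update(s)
```

The loop calls every child. After a cutoff, the remaining calls return at Line 2.

**Algorithm 2: MT-SSS\* with two bounds.**

```
while v⁻[root] < v⁺[root]:
    alphabeta2(root, v⁺[root] − 1, v⁺[root])
```

## The Family of Rollout Algorithms

Fix a *search window* $(\alpha,\beta)$. The window of a node $s$ has endpoints

$$
\alpha_s=\max\Big\{\alpha,\ \max_{p\in\mathcal P(s)}v_p^-\Big\},\qquad
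\beta_s=\min\Big\{\beta,\ \min_{p\in\mathcal P(s)}v_p^+\Big\}.\tag{2}
$$

Call $s$ *active* if $\alpha_s<\beta_s$, and let $\mathcal A_s$ be the set of its active children. Windows can only narrow along a downward path, so all descendants of an inactive node are inactive.

**Algorithm 3: The rollout family.**

```
while the root is active:
    s ← root
    while s is internal:  s ← SelectionPolicy(A_s)
    update the nodes of P(s), from the leaf s up to the root
```

With the *full* window $(-\infty,+\infty)$, this is Huang's Algorithm 4.

**Definition 1.** *A storage is **backed up** if it is valid and satisfies Eq. (1) at every internal node.*

The empty storage is backed up. We need two elementary facts about such storages.

**Lemma 1.** *In a backed-up storage:*

*(i) Every internal node has a child with the same window.*

*(ii) If a leaf is evaluated and its ancestors are updated bottom-up, the storage is again backed up. That leaf is then inactive, and every node that was inactive remains so.*

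*Proof.* (i) If $s$ is MAX, choose a child $c$ with $v_c^+=v_s^+$. If $s$ is MIN, choose one with $v_c^-=v_s^-$. By Eq. (1), the interval of $c$ contains that of $s$, so adding $c$ to the path changes nothing in Eq. (2).

(ii) The interval of the leaf shrinks to the single point given by its reward, so the leaf is inactive. The updates restore Eq. (1). Since max and min are monotone, each new interval on the path contains the value of its node and lies inside the old interval. Hence no window grows. □

**Theorem 1.** *Start Algorithm 3 from a backed-up storage, with any policy. It never meets an empty $\mathcal A_s$ at an internal node, never evaluates a leaf twice, and stops exactly when no leaf is active. With the full window, it ends with $v^-_{root}=v^+_{root}=\mathcal V(root)$.*

*Proof.* By Lemma 1(i), a rollout from an active root reaches an active leaf. By Lemma 1(ii), the storage is then backed up again and that leaf is permanently inactive. So the root eventually becomes inactive, and then every leaf is inactive. With the full window this means $v^-_{root}\ge v^+_{root}$, and validity gives the last claim. □

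## Two Rollout Policies: α-β and MT-SSS\*

**Theorem 2.** *For every game tree, every backed-up storage and every search window $(\alpha,\beta)$, Algorithm 3 with the policy*

$$c^*=\text{the leftmost node of }\mathcal A_s\tag{3}$$

*is equivalent to* alphabeta2$(root,\alpha,\beta)$.

**Theorem 3.** *For every game tree and every backed-up storage, Algorithm 3 with the full window and the policy*

$$c^*=\text{the leftmost node of }\arg\max_{c\in\mathcal A_s}\beta_c\tag{4}$$

*is equivalent to Algorithm 2.*

The proofs occupy the next two sections. By Lemma 1(ii) and Theorem 2, any sequence of rollouts and root calls of alphabeta2, with any windows, keeps a backed-up storage backed up. The equivalences therefore persist when these algorithms are used as subroutines.

### The hypothesis on the storage

Huang calls a storage *coherent* if it is valid and stays valid when the reward of any one leaf is moved within that leaf's interval. A backed-up storage is coherent, because Eq. (1) carries validity from the leaves upward. Coherence alone, however, is too weak.

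**Proposition 1.** *Theorems 2 and 3 fail, with the full window, if "backed-up" is replaced by "coherent".*

*Proof.* We give one example with a bound that is too loose and one with a bound that is too tight.

First, let the root be MAX, with entry $[-\infty,+\infty]$. Its children are leaves $x,y,z$ with rewards $0,0,2$ and entries $[0,1],[0,1],[2,2]$. This storage is coherent. Either rollout policy evaluates $x$, updates the root to $[2,2]$, and stops. But alphabeta2 evaluates $x$ and $y$, and Algorithm 2 evaluates no leaf.

Second, let the root be MIN, with entry $[-\infty,0]$. Its children are a MAX node with leaves $x,y$, followed by a leaf $z$. All rewards are $0$ and all other entries are $[-\infty,+\infty]$. Changing one reward leaves some child of the root with value $0$, so the storage is coherent. Under either policy, the first rollout evaluates $x$ and overwrites the root with $[-\infty,+\infty]$, and the next two evaluate $y$ and $z$. Algorithms 1 and 2 evaluate only $x$ and $z$. □

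The original argument applies Eq. (1) at every internal node that a rollout enters (Huang 2015, proof of Lemma 3). When a node is first entered, its entry and those of its children are still the initial ones, so this is an assumption on the initial storage. Our theorems extend to exactly this assumption.

**Corollary 1.** *Theorems 2 and 3 hold for every valid storage, and hence every coherent one, that initially satisfies Eq. (1) at the internal nodes entered by the rollouts.*

*Proof.* Turn each topmost node $s$ that no rollout enters into a leaf with reward $\mathcal V(s)$, keeping its entry. The smaller tree has a backed-up storage. The rollouts run on it as before and evaluate none of the new leaves. By Theorem 2 or 3, the backtracking algorithm does not evaluate them either, so every call on them returns at Line 2. Its run on the original tree is therefore the same. Neither algorithm touches the deleted entries. □

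The theorems also apply to an arbitrary coherent storage after one bottom-up pass of Eq. (1), which evaluates no leaf.

## Proof of Theorem 2

The *closure* of a storage is obtained by keeping its leaf entries and recomputing all other entries bottom-up by Eq. (1). Bars denote quantities in the closure of the current storage: $\bar v_s^\pm$, $\bar\alpha_s$, $\bar\beta_s$. In this section, "active" refers to the closure.

Initially the storage equals its closure. The closure changes only when a leaf is evaluated, and it then changes as in Lemma 1(ii). We show that both algorithms behave as follows:

> (★) While some leaf is active, evaluate the leftmost active leaf. Finish with a storage equal to its closure.

This determines the sequence of leaves and the final storage, so it proves the theorem.

**The rollouts.** Between rollouts, the storage is backed up and so equals its closure. A rollout under policy (3) ends at an active leaf. Every leaf further left lies in the subtree of a child skipped as inactive, so it is inactive too. Together with Theorem 1, this gives (★).

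**The α-β search.** Each node $s$ is called at most once, and its subtree is written to only during that call, after Line 2. This has two consequences.

(A) At Lines 1–2 of the call on $s$, both the storage and the closure still have their initial entries throughout the subtree of $s$.

(B) Once the call on $s$ has returned, the storage agrees with the closure throughout that subtree. For a return at Line 2, this is (A). Otherwise it holds for every child by induction, and Line 6 extends it to $s$.

**Lemma 2.** *At Line 2 of the call on $s$, we have $(a,b)=(\bar\alpha_s,\bar\beta_s)$.*

*Proof.* We prove $a=\bar\alpha_s$. The proof for $b$ is the same with the order of values reversed and MAX and MIN exchanged.

Let $\ell_p$ be the initial lower bound of a node $p$. Intervals in the closure only shrink, so $\ell_p\le\bar v_p^-$. By Lines 1 and 5, together with (A) and (B), $a$ is the largest of the following numbers:

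- $\alpha$;
- $\ell_p$, for $p\in\mathcal P(s)$;
- $\bar v_c^-$, for each child $c$ of a MAX node $p\in\mathcal P(s)$ such that the call on $c$ has returned.

A number of the second or third kind is at most $\bar v_p^-$. Hence $a\le\bar\alpha_s$.

For the converse, let $p$ be the **deepest** node of $\mathcal P(s)$ at which $\bar v_p^-$ is largest. It suffices to find $\bar v_p^-$ in the list. If $\bar v_p^-=\ell_p$, we are done, so suppose $\bar v_p^->\ell_p$. Then $p\ne s$ by (A). By the choice of $p$, its child on the path has a strictly smaller lower bound in the closure. So $p$ is a MAX node, and $\bar v_p^-=\bar v_c^-$ for some child $c$ off the path. Since the initial storage satisfies Eq. (1),

$$\bar v_c^-=\bar v_p^->\ell_p\ge\ell_c .$$

Thus a leaf in the subtree of $c$ has been evaluated, and the call on $c$ has begun. As $c$ is off the current path, that call has returned. So $\bar v_c^-$ is in the list. □

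The search disposes of all leaves from left to right. Each leaf is either evaluated, or skipped because the call on it or on an ancestor returns at Line 2. In the second case it is inactive by Lemma 2. In both cases it is inactive from then on, by Lemma 1(ii).

A leaf about to be evaluated has just been found to have $a<b$, so it is active by Lemma 2. All leaves to its left have been disposed of, so it is the leftmost active leaf. When the search ends, no leaf is active, and the storage equals its closure by (B) at the root. This is (★), and Theorem 2 follows. □

## Proof of Theorem 3

Here $\alpha_s$, $\beta_s$ and $\mathcal A_s$ refer to the full window. If $v^-_{root}=v^+_{root}$, both algorithms stop. Otherwise, fix $t$ to be the current value of $v^+_{root}$.

Call $s$ *$t$-active* if it is active for the search window $(t-1,t)$, that is, if $\max\{t-1,\alpha_s\}<\min\{t,\beta_s\}$. From now on, every $\beta_s$ is an integer at most $t$. Hence

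$$s\text{ is $t$-active}\iff\alpha_s<\beta_s=t.\tag{5}$$

A $t$-active internal node $s$ has a $t$-active child, by Lemma 1(i). By Eq. (5), the maximizers of $\beta_c$ over $\mathcal A_s$ are then exactly the $t$-active children, and policy (4) selects the leftmost of them.

So, for as long as the root is $t$-active, policy (4) with the full window performs the same rollouts as policy (3) with the window $(t-1,t)$. By Theorem 2, these rollouts together are equivalent to alphabeta2$(root,t-1,t)$, which is one iteration of Algorithm 2.

The two algorithms now hold the same backed-up storage, and the argument repeats. Each repetition contains at least one rollout, so there are finitely many by Theorem 1. □

Only Eq. (5) uses integrality. For real values, the same proof applies if $t-1$ is replaced, here and in Algorithm 2, by any $t'<t$ such that no reward or initial bound lies strictly between $t'$ and $t$.

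## Related Work

The rollout family, the two policies and the equivalence statements are due to Huang (2015). A recent exposition of the rollout form of α-β is given by Plaat (2026). Our Lemma 1 reproves Huang's Lemmas 2 and 3, and the proof of Theorem 1 is essentially the original one. Deriving Theorem 3 from Theorem 2 through the window $(t-1,t)$ is also Huang's idea, carried out there for an empty storage and alternating players below a MAX root.

The new part of the proof is the argument for Lemma 2. A form of this window identity appears as Eq. (10) of Huang's paper, where it is read off after the chain of program transformations is complete. Proving it directly removes the whole chain, namely Algorithms 6–10 and Propositions 1 and 2 of that paper. Huang's Theorem 4, which compares the one-bound and two-bound versions of MT-SSS\*, plays no part in the equivalences and is not treated here.

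Describing a game-tree search by the leaf it selects next is an older idea, and we do not claim it. Berliner (1979) backed up pairs of bounds in B\*. Ibaraki (1986) placed α-β and SSS\* (Stockman 1979) in a common framework. In a variant of that framework, Pijls and de Bruin (1993) identified α-β as the depth-first instance. We recall descriptions of α-β close to (★), in terms of the leftmost node still alive, from Karp and Zhang (1989) and Pijls and de Bruin (2001). The formulation of SSS\* as a sequence of null-window searches is due to Plaat et al. (1996).

Recent machine-checked treatments of α-β include Wesselink, Huizing, and van de Wetering (2025) and Escardó and Oliva (2026). They concern the correctness of the computed values and plays. Theorems 2 and 3 instead identify the leaf order and final storage of two different algorithms.

## Conclusion

Although α-β postpones its updates, its window already contains everything those updates would contribute. The strongest bound on the current path either was stored before the search began or comes from a subtree that the search has finished. This observation gives the equivalence with leftmost rollouts, and applying that equivalence to successive null windows gives the one for MT-SSS\*.
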